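# Variational Inference in Location-Scale Families: Sharp Guarantees under Approximate Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) in a location-scale family is known to recover the mean and correlation matrix of suitably symmetric targets, even when the family is badly misspecified. These guarantees require exact symmetry, which few posteriors have. We remove this requirement by bounding both errors linearly in the asymmetry of the target. For Gaussian VI, the bounds are free of the dimension and need neither log-concavity nor light tails. We also determine the worst-case error in the mean. If $\varepsilon$ measures the asymmetry and $K$ the misspecification, then as $\varepsilon\to0$ this error is asymptotic to $T^{-1}\operatorname{artanh}(\varepsilon T)$, where $T=2\sqrt{\log(K/\varepsilon)}$. At the threshold $\varepsilon T=1$ recovery fails, even for log-concave targets that are uniformly close to their reflections. Near log-concave symmetric targets, we obtain linear bounds for general base densities as well.

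## 1 INTRODUCTION

VI replaces a target density $p$ by a member $q$ of a tractable family $\mathcal Q$, chosen to minimize $\mathrm{KL}(q\|p)$. Margossian and Saul (2025) showed that symmetry can make this approximation exact in important respects. Let $p$ be log-concave, and let $\mathcal Q$ be a location-scale family with the same kind of symmetry as $p$. Then VI recovers the mean if $p$ is even-symmetric, and the correlation matrix if $p$ is elliptically symmetric.

Most posteriors are at best nearly symmetric. Margossian and Saul measured asymmetry by comparing $\log p$ at a point and at its reflection through the mean. They observed that errors tend to grow with this measure, and they posed the problem of bounding the one by the other. The difficulty is that their assumptions give no uniform lower bound on the curvature of the objective, so a small perturbation of $p$ might move the optimum far. We show that this can happen, and we determine when.

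Our first main result concerns the mean. For a log-concave target with mean $\mu$ and optimal Gaussian approximation $q=\mathcal N(\nu,S)$, set

$$
\varepsilon=\tfrac12\,\mathrm{sd}_q\Big(\log\frac{p(z)}{p(2\mu-z)}\Big),\qquad K=1+\mathrm{sd}_q\Big(\log\frac pq\Big),\qquad T=2\sqrt{\log(K/\varepsilon)},
$$

where sd denotes the standard deviation. We prove that, in every dimension,

$$
\|S^{-1/2}(\nu-\mu)\|\le\frac1T\operatorname{artanh}\Big(\frac{\varepsilon T}{1-3\varepsilon}\Big)\qquad\text{whenever }\varepsilon(T+3)<1 .
$$

Thus the error is essentially at most $\varepsilon$ until the misspecification becomes exponentially large in $1/\varepsilon^2$. The bound is asymptotically attained throughout its range, and at the threshold the error is unbounded. The general theorem also covers factorized approximations and heavy-tailed targets.

Our second main result concerns the correlation matrix. Suppose $p$ is within $\varepsilon$ of a unimodal elliptical density and $\varepsilon\log(2K)$ is small. Then every locally optimal Gaussian recovers the correlations of that density to within $10\varepsilon$.

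Both results have versions for non-Gaussian families. At zero asymmetry, these give back the exact recovery proved by Margossian and Saul, for every positive continuous base density.

**Related work.** The exact guarantees have been extended in several ways. Margossian, Rankin and Saul (2025) treat unimodal elliptical targets, $f$-divergences and partial symmetries. Zellinger and Vergari (2026) treat the forward KL and $\alpha$-divergences. Marks et al. (2026) and Berthet et al. (2026) consider general symmetry groups, and Chen and Tan (2026) consider hierarchical models. To our knowledge, all of these guarantees assume an exact symmetry.

Quantitative bounds are known in other regimes. Katsevich and Rigollet (2024) obtain high-order rates for posteriors that are nearly Gaussian. Sheng et al. (2025) prove that mean-field VI is stable among strongly log-concave targets, with a constant inversely proportional to the curvature. We assume neither proximity to a Gaussian nor strong log-concavity.

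Our analysis of the mean builds on the monotonicity theorem of Anderson (1955), of which Pinelis (2022) gave sharp Gaussian versions. Like Margossian, Rankin and Saul, we fold an integral to determine its sign. The new step is to compare the derivative of the objective in the location with its derivative in the scale. Optimality of the scale then supplies the missing curvature.

## 2 PRELIMINARIES

We first fix the setting, and then define the quantities that appear in our bounds.

### 2.1 Families and symmetries

Let $q_0$ be a base density on $\mathbb R^d$ with $q_0(\zeta)=q_0(-\zeta)$. Its location-scale family consists of the laws $q_{\nu,S}$ of $\nu+S^{1/2}\zeta$, where $\zeta\sim q_0$ and $S\succ0$. We call $q_0$ *spherical* if it depends only on $\|\zeta\|$. In the Gaussian case, $q_0=\mathcal N(0,I)$.

**Definition 1.** A density $\bar p$ is *even about $\mu$* if $\bar p(z)=\bar p(2\mu-z)$. It is *elliptical about $\mu$ with scale matrix $M\succ0$* if it is a function of $(z-\mu)^\top M^{-1}(z-\mu)$. It is *unimodal* if its superlevel sets are convex.

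Log-concave and Student-t densities are unimodal. We compare the target $p$ with a *reference* density $\bar p$ that is even about a point $\mu$. In our theorems, assumptions of shape are placed on $\bar p$ alone.

### 2.2 Regularity and stationarity

Throughout, $\log p$ and $\log\bar p$ are finite and locally Lipschitz, with gradients of size $O((1+\|z\|)^\gamma)$ for some $\gamma\ge0$. The base density has finite entropy and a finite moment of order $2\gamma+2$. These conditions justify differentiation under the integral sign. Their constants do not enter our bounds.

Given $q=q_{\nu,S}$, we use the coordinates $x=S^{-1/2}(z-\mu)$. Under $q$,

$$
x=m+\zeta,\qquad m=S^{-1/2}(\nu-\mu),
$$

and $r=\|m\|$ is the error in the location. We write $\mathbb E$ for expectation under $q$, and we regard

$$
V=-\log p,\qquad U=-\log\bar p,\qquad W=V-U
$$

as functions of $x$. Let $H=\mathbb E[\nabla V\,\zeta^\top]$.

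Up to a constant, the KL objective at the law of $m+A\zeta$ is $\mathbb EV(m+A\zeta)-\log|\det A|$. We therefore call $q$ *location-stationary* if $\mathbb E\nabla V=0$. This holds at every local optimum in any subfamily that is closed under translation, such as a factorized one. If $q_0$ is spherical, then $q$ is *stationary* in the full family exactly when

$$
\mathbb E\nabla V=0,\qquad H=I. \tag{1}
$$

### 2.3 Measures of asymmetry and misspecification

**Definition 2.** With suprema taken over unit vectors $u$, let

$$
[f]=\sup_u\ \mathrm{sd}_q\big(\mathbb E[f\mid u^\top x]\big),\qquad [f]_\nabla=\sup_u\ \big(\mathbb E(\partial_uf)^2\big)^{1/2}.
$$

Both are seminorms that vanish on constants, and $[f]\le\mathrm{sd}_q(f)$. For Gaussian $q$, we measure asymmetry and misspecification by any numbers $0<\varepsilon<K$ with

$$
\varepsilon\ge[W],\qquad K\ge\max(1,[V]). \tag{2}
$$

Since $[\log q]=1/\sqrt2$, the second condition holds for $K=1+\mathrm{sd}_q(\log(p/q))$.

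For positive-definite matrices, let $\rho_{ij}(S)=S_{ij}/\sqrt{S_{ii}S_{jj}}$ and

$$
\Delta(S,M)=\tfrac12\log\frac{\lambda_{\max}(M^{-1}S)}{\lambda_{\min}(M^{-1}S)} .
$$

This quantity vanishes exactly when $S\propto M$. By Lemma 14 in Appendix A, it controls all the correlations:

$$
|\rho_{ij}(S)-\rho_{ij}(M)|\le2\tanh\big(\Delta(S,M)/2\big)\le\Delta(S,M). \tag{3}
$$

Our theorems compare $(\nu,S)$ with $(\mu,M)$. Corollaries 5 and 11 choose $\bar p$ so that $\mu$ and $M$ are moments of $p$ itself. The following remark gives another route.

**Remark 3.** Suppose $|\log(p/\bar p)|\le\delta$ everywhere and $p$ has covariance matrix $\Sigma$. Then $[W]\le\delta$ for every $q$. The identity $\mu-\mathbb E_pz=\mathbb E_p[(\bar p/p-1)(z-\mathbb E_pz)]$ gives

$$
|v^\top(\mu-\mathbb E_pz)|\le(e^\delta-1)\,\mathrm{sd}_p(v^\top z)\qquad\text{for all }v .
$$

Variances under $p$ and $\bar p$ agree within a factor $e^{\pm\delta}$. Hence $\Delta(\Sigma,M)\le\delta$ if $\bar p$ is elliptical with scale matrix $M$.

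## 3 STABLE RECOVERY OF MEAN

We bound the error in the location, first for Gaussian and then for general base densities. Examples follow, the last of which shows that the Gaussian bound is sharp.

### 3.1 Theoretical statement

For Gaussian $q$, the matrix $H$ is the Hessian of the objective with respect to $m$. Let $\lambda$ be its smallest eigenvalue. By eq. (1), $\lambda=1$ whenever the full covariance matrix is optimized.

**Theorem 4 (Stable Recovery of Mean).** *Let $q$ be a location-stationary Gaussian, and let $\bar p$ be unimodal and even about $\mu$. Let $\varepsilon,K$ satisfy eq. (2), and set $T=2\sqrt{\log(K/\varepsilon)}$. If $\varepsilon(T+3)<\lambda$, then*

$$
r\le\frac1T\operatorname{artanh}\Big(\frac{\varepsilon T}{\lambda-3\varepsilon}\Big)\le\frac{\varepsilon}{\lambda-\varepsilon(T+3)} . \tag{4}
$$

*Proof.* Assume $r>0$, and rotate the coordinates so that $m=re_1$. For a function $h$ of one coordinate, write $\|h\|^2=\mathbb E[h^2+h'^2]$. Integration by parts (Lemma 12) gives

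$$
|\mathbb E[h(x_i)\,\partial_if]|\le[f]\,\|h\|\qquad\text{for }f\in\{U,V,W\}. \tag{5}
$$

Taking $h=1$ and using location-stationarity, we find $\mathbb E\partial_1U=-\mathbb E\partial_1W\le\varepsilon$.

Let $\chi$ be $\zeta_1$ clipped to the interval $[-T-2r,\,T]$. The shape of $\bar p$ enters only through Lemma 13, which states that

$$
\mathbb E[\chi\,\partial_1U]\le T\coth(rT)\,\mathbb E\partial_1U . \tag{6}
$$

We have $\|\chi\|^2\le2$. With $\varphi$ the standard normal density, we also have

$$
\|\zeta_1-\chi\|^2\le2\int_0^\infty(y^2+1)\,\varphi(T+y)\,dy\le2e^{-T^2/2}=2\varepsilon^2/K^2 .
$$

Now split $H_{11}=\mathbb E[\zeta_1\partial_1V]$ into three terms and apply eqs. (5) and (6):

$$
\begin{aligned}
\lambda\le H_{11}&=\mathbb E[\chi\,\partial_1U]+\mathbb E[\chi\,\partial_1W]+\mathbb E[(\zeta_1-\chi)\,\partial_1V]\\
&\le\varepsilon T\coth(rT)+\sqrt2\,\varepsilon+\sqrt2\,\varepsilon .
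\end{aligned}
$$

Since $2\sqrt2<3$, this gives $\tanh(rT)\le\varepsilon T/(\lambda-3\varepsilon)$, which is the first inequality. The second follows from $\operatorname{artanh}y\le y/(1-y)$. ∎

For a unimodal target, the reference can be eliminated from the statement.

**Corollary 5.** *Let $p$ have mean $\mu$, and let $D(z)=\log p(z)-\log p(2\mu-z)$. If $p$ is unimodal, Theorem 4 holds with the condition $\varepsilon\ge[W]$ replaced by $\varepsilon\ge\mathrm{sd}_q(D)$. If $p$ is log-concave, $\varepsilon\ge\frac12\mathrm{sd}_q(D)$ suffices.*

*Proof.* In the first case take $\bar p(z)\propto\min\{p(z),p(2\mu-z)\}$, which is even and unimodal. Up to a constant, $W=-\max(D,0)$. This is a 1-Lipschitz function of $D$, so $\mathrm{sd}_q(W)\le\mathrm{sd}_q(D)$. In the second case take $\bar p(z)\propto\sqrt{p(z)p(2\mu-z)}$, which is even and log-concave. Up to a constant, $W=-D/2$. ∎

**Remark 6.** The argument also covers $\alpha$-divergences with $0<\alpha<1$. Let $p$ be bounded, and let $\mathcal N(\nu,S)$ be a stationary point of $\int p^\alpha q^{1-\alpha}$. Standardize with respect to $q'=\mathcal N(\nu,S/(1-\alpha))$. Stationarity says that $\zeta$ has mean zero and covariance $(1-\alpha)I$ under the density proportional to $p^\alpha q'$. After integration by parts, this is eq. (1) under $q'$ for $V=-p^\alpha/(\alpha\mathbb E_{q'}p^\alpha)$. The function $U=-\bar p^{\,\alpha}/(\alpha\mathbb E_{q'}p^\alpha)$ is even and has convex sublevel sets. Hence Theorem 4 holds for $q'$, $V$ and $U$, with $\lambda=1$.

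A linear bound persists for other base densities. The proof is in Appendix B.

**Theorem 7 (General Base Densities).** *Fix $q_0$ and $K\ge1$. In each case below there are $\varepsilon_0,C>0$, independent of $p$, $\bar p$ and $q$, such that*

$$
[V]_\nabla\le K\quad\text{and}\quad[W]_\nabla\le\varepsilon\le\varepsilon_0\qquad\Longrightarrow\qquad r\le C\varepsilon .
$$

*(a) The base density is bounded away from zero on compact sets, $\bar p$ is log-concave and even about $\mu$, and $q$ is location-stationary with $\mathbb E|\partial_uV|\ge1/K$ for all unit vectors $u$.*

*(b) The base density is the law of $sg$, where $g\sim\mathcal N(0,I)$ and $s>0$ is an independent random scale, $\bar p$ is unimodal and even about $\mu$, and $q$ is stationary. In this case $\varepsilon_0$ and $C$ depend only on $K$ and the law of $s$, and not on $d$.*

In case (a), every pair $(p,q)$ admits a finite $K$. Indeed, $\mathbb E|\partial_uV|$ is continuous in $u$, and it is positive because a density cannot be constant along a direction. Taking $\bar p=p$ therefore gives exact recovery of the mean for even log-concave targets. Case (b) includes the multivariate Student-t and Laplace families.

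### 3.2 Illustrative examples

**Severe misspecification.** If $\lambda=1$, $\varepsilon=0.01$ and $K=10^6$, then eq. (4) gives $r\le0.0104$.

**Ill-conditioned target.** Suppose $aI\preceq-\nabla^2\log p\preceq\kappa aI$ for some $a>0$, and let $q$ be the optimal Gaussian. Eq. (1) gives $\mathbb E\nabla^2V=I$, so $S\preceq I/a$ and $0\preceq\nabla^2V\preceq\kappa I$. Two applications of the Gaussian Poincaré inequality yield

$$
[V]^2\le[V]_\nabla^2\le\sup_u\mathbb E\|\nabla^2V\,u\|^2\le\kappa .
$$

We may thus take $K=\sqrt\kappa$. The error is at most $(1+o(1))\varepsilon$ whenever $\varepsilon\sqrt{\log(2\kappa)}\to0$, with no factor of $\kappa$.

**Target with distant walls.** Suppose $-\log p$ is nearly flat over a long interval and rises very steeply at two distant points. These walls determine the scale of $q$, yet they pull only weakly on its location. A slight tilt of the flat region then moves $q$ as far as Theorem 4 permits. Appendix C makes this precise.

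**Theorem 8 (Sharpness).** *For each $\theta\in(0,1]$ there are log-concave densities $p_n$ on $\mathbb R$, with mean $\mu=0$ and unique optimal Gaussians $q_n=\mathcal N(r_n,1)$, for which the following holds. Define $D_n$ as in Corollary 5, and let $\varepsilon_n=\frac12\mathrm{sd}_{q_n}(D_n)$, $K_n=\mathrm{sd}_{q_n}(\log p_n)$ and $T_n=2\sqrt{\log(K_n/\varepsilon_n)}$. Then*

$$
\sup_z|D_n(z)|\to0,\qquad\varepsilon_nT_n\to\theta .
$$

*If $\theta<1$, then $r_nT_n\to\operatorname{artanh}\theta$. If $\theta=1$, then $r_n\to\infty$ and $r_n/\mathrm{sd}_{p_n}(z)\to2/\sqrt3$.*

So both the function artanh and the threshold $\varepsilon T=1$ are asymptotically exact. Moreover, no bound that vanishes with the asymmetry can be independent of the misspecification. The ratio $p(z)/p(2\mu-z)$ can tend to one uniformly while VI misses the mean by more than a posterior standard deviation.

## 4 STABLE RECOVERY OF CORRELATION MATRIX

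We now take $d\ge2$ and let $\bar p$ be elliptical about $\mu$ with scale matrix $M$. Then $U$ is a function of $x^\top\Lambda x$, where $\Lambda=S^{1/2}M^{-1}S^{1/2}$. As the base density will be spherical, we may rotate the coordinates so that $\Lambda$ is diagonal with entries $\ell_i$. We order them so that $\ell_1$ is the largest and $\ell_2$ the smallest. Writing $\Delta=\Delta(S,M)$, we have $e^{2\Delta}=\ell_1/\ell_2$.

### 4.1 Theoretical statement

The next theorem allows heavy tails, so the objective need not be convex.

**Theorem 9 (Stable Recovery of Correlation Matrix).** *There is an absolute constant $c>0$ with the following property. Let $q$ be a local minimizer of $\mathrm{KL}(q\|p)$ over all Gaussians, and let $\bar p$ be unimodal and elliptical. If $\varepsilon,K$ satisfy eq. (2) and $\varepsilon\log(2K)\le c$, then*

$$
r\le2\varepsilon,\qquad\max_{i,j}|\rho_{ij}(S)-\rho_{ij}(M)|\le\Delta\le10\varepsilon .
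$$

*Proof.* Since $K\ge1$, taking $c$ small makes both $\varepsilon$ and $\varepsilon T$ small. Theorem 4 with $\lambda=1$ then gives $r\le2\varepsilon$.

By unimodality, $\partial_iU=\ell_ix_iw$ almost everywhere, where $w\ge0$ is a function of $x^\top\Lambda x$. Write $\langle f\rangle=\mathbb E[wf]$, and set

$$
b_i=\ell_i\langle x_i^2\rangle,\qquad Y=\ell_1\langle x_1^2x_2^2\rangle,\qquad Z=\ell_1\langle x_1^4\rangle,\qquad\beta=1-\ell_2/\ell_1 .
$$

By eq. (1), $b_i=\mathbb E[x_i\partial_iU]=1-\mathbb E[x_i\partial_iW]$. Since $\|x_i\|^2\le2+r^2$, eq. (5) gives, for small $c$,

$$
|b_i-1|\le\tfrac32\varepsilon,\qquad b_1+b_2\le\tfrac94 .
$$

We will show that $\beta Y$ is small and that $Y$ is not.

*Step 1: an identity from the symmetry.* The flow of the vector field $R=\ell_2x_2\partial_1-\ell_1x_1\partial_2$ is periodic, and it preserves both Lebesgue measure and $w$. Let $h=h(x_1)$ be locally Lipschitz with $h'$ bounded, and let $q(x)$ denote the density of $\mathcal N(m,I)$. Integrating along the orbits gives $\int w\,R(hx_2q)\,dx=0$. Expanding with $\partial_iq=-(x_i-m_i)q$, we obtain

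$$
\ell_1\langle x_1h\rangle-\ell_2\langle x_2^2h'\rangle=\beta\ell_1\langle x_1x_2^2h\rangle+e(h), \tag{7}
$$

where $e(h)=\ell_2m_1\langle x_2^2h\rangle-\ell_1m_2\langle x_1x_2h\rangle$. If $|h|\le B|x_1|$, the Cauchy–Schwarz inequality gives

$$
|e(h)|\le B\big(|m_1|\sqrt{b_2Y}+|m_2|\sqrt{b_1Y}\big)\le Br\sqrt{(b_1+b_2)Y}\le3B\varepsilon\sqrt Y .
$$

First take $h=x_1$. The left side of eq. (7) is then $b_1-b_2$, so

$$
\beta Y\le3\varepsilon+3\varepsilon\sqrt Y . \tag{8}
$$

Next take $h=x_1\min(x_1^2,B)$, for which $h'\le3x_1^2$. Eqs. (7) and (8) give

$$
\mathbb E[h\,\partial_1U]=\ell_1\langle x_1h\rangle\le3Y+B\beta Y+3B\varepsilon\sqrt Y\le3Y+B\varepsilon\big(3+6\sqrt Y\big). \tag{9}
$$

*Step 2: the second-order condition.* Replace $\zeta_1$ by $e^t\zeta_1$. With $v(y)=\mathbb E[V\mid x_1=y]$, the derivative of the objective in $t$ is

$$
-1+\int\xi\,v'(m_1+\xi)\,e^{-t}\varphi(e^{-t}\xi)\,d\xi .
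$$

The second derivative at $t=0$ is therefore $\mathbb E[(\zeta_1^3-\zeta_1)\partial_1V]$. It is nonnegative at a local minimizer, so $\mathbb E[\zeta_1^3\partial_1V]\ge1$. Since $\|\zeta_1^3\|^2=42$ and $|\mathbb E\partial_1U|\le\varepsilon$, eq. (5) and the Cauchy–Schwarz inequality give

$$
1-7\varepsilon\le\mathbb E[(x_1-m_1)^3\partial_1U]\le Z+3r\sqrt{b_1Z}+3r^2b_1+r^3\varepsilon .
$$

Hence $Z\ge0.9$ if $c$ is small.

*Step 3: truncation.* For $h$ as in eq. (9), and since $|m_1|\le1$,

$$
\|x_1^3-h\|^2\le e^{-B/4}\,\mathbb E\big[(x_1^6+9x_1^4)e^{x_1^2/4}\big]\le C_0e^{-B/4}
$$

with $C_0$ absolute. Also $[U]\le K+\varepsilon\le2K$. Take $B=C_1\log(2K)$ with $C_1$ a large absolute constant. Then eq. (5) gives $|\mathbb E[(x_1^3-h)\partial_1U]|\le0.1$, so the left side of eq. (9) is at least $Z-0.1\ge0.8$.

If $C_1c\le1/120$, eq. (9) now forces $Y\ge1/4$. Eq. (8) then gives $\beta\le18\varepsilon$. Finally, $\Delta=-\frac12\log(1-\beta)\le10\varepsilon$ for small $c$, and eq. (3) completes the proof. ∎

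When the reference is log-concave, a shorter argument covers every spherical base density.

**Theorem 10 (General Base Densities).** *Let $q_0$ be spherical with $\sigma^2=\mathbb E\zeta_1^2$, let $q$ be stationary, and let $\bar p$ be log-concave and elliptical. If $[W]_\nabla\le\varepsilon$, then*

$$
\tanh(\Delta/2)\le\sigma\varepsilon+\sqrt{\varepsilon r}. \tag{10}
$$

*If $q$ is Gaussian and $[W]\le\varepsilon$, the same bound holds with $\sqrt2$ in place of $\sigma$.*

*Proof.* Let $\eta=\sigma\varepsilon$ in the first case and $\eta=\sqrt2\,\varepsilon$ in the second. By eq. (1), together with the Cauchy–Schwarz inequality or eq. (5),

$$
\|\mathbb E\nabla U\|\le\varepsilon,\qquad|\mathbb E[\zeta_i\partial_iU]-1|\le\eta .
$$

Let $k=e^\Delta$. The linear map $P(x)=(x_2/k,\,kx_1,\,x_3,\dots,x_d)$ preserves $U$. Let $\tilde\zeta$ be $\zeta$ with its first two coordinates exchanged, and put

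$$
x'=P(m+\tilde\zeta)=Pm+(\zeta_1/k,\,k\zeta_2,\,\zeta_3,\dots,\zeta_d).
$$

Since $\tilde\zeta$ has the same law as $\zeta$, we have $\mathbb EU(x')=\mathbb EU(x)$. By convexity,

$$
0\ge\mathbb E[\nabla U(x)^\top(x'-x)]\ge-(k+1)\varepsilon r-(1-k^{-1})(1+\eta)+(k-1)(1-\eta).
$$

Multiply by $k/(k+1)^2$, and set $t=(k-1)/(k+1)=\tanh(\Delta/2)$. This yields $t^2\le\eta t+\varepsilon r$, and hence $t\le\eta+\sqrt{\varepsilon r}$. ∎

Combined with Theorem 7, this gives an $O(\varepsilon)$ error in the correlations. Taking $\bar p=p$ gives $S\propto M$. For Gaussian VI, we can again eliminate the reference.

**Corollary 11.** *Let $p$ be log-concave with mean $\mu$ and covariance $\Sigma$, and let $q$ be a stationary Gaussian. Draw $z\sim q$ and an independent uniformly random orthogonal matrix $O$, and set $z'=\mu+\Sigma^{1/2}O\Sigma^{-1/2}(z-\mu)$. Let $\varepsilon\ge\mathrm{sd}(\log p(z)-\log p(z'))$ be positive, with $K$ and $T$ as in Theorem 4. If $\varepsilon(T+3)\le\frac12$, then*

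$$
\max_{i,j}\big|\mathrm{Corr}_q(z_i,z_j)-\mathrm{Corr}_p(z_i,z_j)\big|\le6\varepsilon .
$$

*Proof.* Take $\bar p(z)\propto\exp(\mathbb E_O\log p(z'))$, which is integrable by Jensen's inequality. It is log-concave and elliptical with $M=\Sigma$. Averaging over $O$ reduces variance, so $[W]\le\varepsilon$. Theorem 4 gives $r\le2\varepsilon$, and Theorem 10 gives $\tanh(\Delta/2)\le2\sqrt2\,\varepsilon$. Now apply eq. (3). ∎

### 4.2 Illustrative example

**Skewed target with heavy tails.** Let $\bar p$ be a multivariate Student-t with $k>2$ degrees of freedom, and let $p$ be any regular density with $|\log(p/\bar p)|\le\delta\le1$. Such a target may be skewed and may have several modes.

Up to a constant, $U=\frac{k+d}2\log Q$ for a positive quadratic polynomial $Q$. Carbery and Wright (2001) show that under any Gaussian, $\Pr(Q\le t\,\mathbb EQ)\le C\sqrt t$ for all $t>0$, with $C$ absolute. Together with Markov's inequality, this bounds $\mathrm{sd}_q(\log Q)$ by an absolute constant. Hence we may take $K=O(k+d)$ for every Gaussian $q$.

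Suppose now that $\delta\log(k+d)$ is below a small absolute constant. By Theorem 9 and Remark 3, every locally optimal Gaussian estimates all the correlations of $p$ to within $11\delta$. It also satisfies

$$
|v^\top(\nu-\mathbb E_pz)|\le2\delta\,\mathrm{sd}_q(v^\top z)+(e^\delta-1)\,\mathrm{sd}_p(v^\top z)\qquad\text{for all }v .
$$

## 5 DISCUSSION

The recovery of means and correlations by VI survives small violations of symmetry, with errors at most proportional to the violation. For the mean in Gaussian VI, misspecification affects the bound only through $\varepsilon\sqrt{\log(K/\varepsilon)}$, and Theorem 8 shows that this dependence is asymptotically exact.

Some questions remain. The constants in Theorem 7(a) come from compactness and are not explicit. We do not know whether the factor $\log(2K)$ in Theorem 9 can be replaced by its square root, as it can for log-concave references. Apart from Remark 6, we have treated only $\mathrm{KL}(q\|p)$, whereas the exact theory covers general $f$-divergences and partial symmetries. Finally, the statistics in Corollaries 5 and 11 involve moments of $p$, so using them as diagnostics requires estimates of those moments.

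## A SUPPORTING PROOFS

This appendix proves eqs. (5), (6) and (3), in that order.

**Lemma 12.** *Let $q$ be Gaussian, let $f\in\{U,V,W\}$, and let $h$ be locally Lipschitz with $h'$ of polynomial growth. Then $|\mathbb E[h(x_i)\partial_if]|\le[f]\,\|h\|$.*

*Proof.* Gaussian integration by parts gives $\mathbb E[h\,\partial_if]=\mathbb E[f\cdot(\zeta_ih-h')]$. The factor $\zeta_ih-h'$ has mean zero and depends only on $x_i$. Its variance is $\|h\|^2$, because $\mathbb E[\zeta_i^2h^2]=\mathbb E[h^2]+2\mathbb E[\zeta_ihh']$. Condition on $x_i$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma 13.** *Let $x=re_1+\zeta$ with $r>0$ and $\zeta\sim\mathcal N(0,I)$. Let $U$ be even and locally Lipschitz, with convex sublevel sets and a gradient of polynomial growth. Then $\mathbb E\partial_1U\ge0$, and eq. (6) holds for every $T>0$.*

*Proof.* Let $\psi(t)=\mathbb EU(t,\zeta_2,\dots,\zeta_d)$. Since $U$ is minimized at the origin,

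$$
\psi(t)=U(0)+\int_{U(0)}^\infty\Big(1-\Pr\big(U(t,\zeta_2,\dots,\zeta_d)\le y\big)\Big)\,dy .
$$

The probability is even in $t$. It is also log-concave in $t$, since marginals of log-concave functions are log-concave (Prékopa, 1973). Hence it is nonincreasing for $t\ge0$. So $\psi$ is even, and $\psi'\ge0$ on $(0,\infty)$. For bounded $h$, folding the integral gives

$$
\mathbb E[h(x_1)\partial_1U]=e^{-r^2/2}\int_0^\infty\psi'(t)\,\varphi(t)\,\big\{h(t)e^{rt}-h(-t)e^{-rt}\big\}\,dt .
$$

The choice $h=1$ proves the first claim.

Now let $L=r+T$, and let $h(t)$ be $L\coth(rL)$ minus the value of $t$ clipped to $[-L,L]$. The term in braces becomes

$$
2\sinh(rt)\,\big(L\coth(rL)-\min(t,L)\coth(rt)\big).
$$

This is nonnegative, because $t\coth(rt)$ increases in $t$ and $\coth(rt)$ decreases. Since $h(x_1)=L\coth(rL)-r-\chi$, we obtain

$$
\mathbb E[\chi\,\partial_1U]\le\big(L\coth(rL)-r\big)\,\mathbb E\partial_1U .
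$$

Finally,

$$
L\coth(rL)-r=T+\frac{2L}{e^{2rL}-1}\le T+\frac{2T}{e^{2rT}-1}=T\coth(rT).\qquad∎
$$

The last lemma is a form of the generalized Wielandt inequality (see Lin and Sinnamon, 2012). It implies eq. (3), since $|\tanh a-\tanh b|\le2\tanh(|a-b|/2)$.

**Lemma 14.** *For $i\ne j$, $|\operatorname{artanh}\rho_{ij}(S)-\operatorname{artanh}\rho_{ij}(M)|\le\Delta(S,M)$.*

*Proof.* The eigenvalues of $B=\frac12\log(M^{-1/2}SM^{-1/2})$ span an interval of length $\Delta(S,M)$. Let $a$ and $b$ be the unit vectors along $e^{tB}M^{1/2}e_i$ and $e^{tB}M^{1/2}e_j$. As $t$ runs from 0 to 1, $\rho=a^\top b$ runs from $\rho_{ij}(M)$ to $\rho_{ij}(S)$. With $u_\pm$ the unit vectors along $a\pm b$,

$$
\frac{d\rho}{dt}=2a^\top Bb-\rho\,(a^\top Ba+b^\top Bb)=(1-\rho^2)\big(u_+^\top Bu_+-u_-^\top Bu_-\big).
$$

Thus $|\frac d{dt}\operatorname{artanh}\rho|\le\Delta(S,M)$. ∎

## B GENERAL BASE DENSITIES

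*Proof of Theorem 7(a).* Assume $r>0$. Let $u=m/r$, $\bar r=\min(r,1)$ and $F(\zeta)=U(m+\zeta)-U(m)$. Since $U$ and $q_0$ are even, $\mathbb E\partial_uF(\zeta-ru)=0$. Location-stationarity gives $|\mathbb E\partial_uF(\zeta)|\le\varepsilon$. By convexity, $\partial_uF$ is nondecreasing along $u$, so

$$
\mathbb E[\partial_uF(\zeta)-\partial_uF(\zeta-\bar ru)]\le\varepsilon,
$$

and the integrand is nonnegative.

For $R>0$, restrict this expectation to the cylinder $\{y+tu:\ y\perp u,\ \|y\|\le1,\ |t|\le R+1\}$. On this set $q_0$ is bounded below, uniformly in $u$. For the convex function $f(t)=F(y+tu)$,

$$
\int_{-R-1}^{R+1}\big(f'(t)-f'(t-\bar r)\big)dt=\int_{R+1-\bar r}^{R+1}f'-\int_{-R-1-\bar r}^{-R-1}f'\ \ge\ \frac{\bar r}R\big(f(R)-2f(0)+f(-R)\big).
$$

Hence, with $C_R$ depending only on $q_0$ and $R$,

$$
\int_{y\perp u,\ \|y\|\le1}\big(F(y+Ru)-2F(y)+F(y-Ru)\big)\,dy\le C_R\,\varepsilon/\bar r . \tag{11}
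$$

When $d=1$, the integral means evaluation at $y=0$.

It suffices to find $\varepsilon_0$ and $C$ with $\bar r\le C\varepsilon$, since we may then shrink $\varepsilon_0$ below $1/C$. If none exist, there are instances $(F_n,u_n)$ with $\varepsilon_n\to0$ and $\varepsilon_n/\bar r_n\to0$.

The gradients $\nabla F_n$ are bounded in $L^2(q_0)$, and hence in $L^1$ on every ball. By the Poincaré inequality, the $F_n$ are bounded in $L^1$ on every ball up to additive constants. The Lipschitz constant of a convex function on a ball is controlled by its $L^1$ norm on the doubled ball (Evans and Gariepy, 1992, §6.3). So the $F_n$ are equi-Lipschitz on every ball, and they vanish at the origin.

Along a subsequence, $u_n\to u$ and $F_n\to F$ locally uniformly, with $F$ convex. By convexity the gradients converge almost everywhere. By the $L^2$ bound they also converge in $L^1(q_0)$. Since $\mathbb E|\partial_{u_n}F_n|\ge1/K-\varepsilon_n$, the limit satisfies

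$$
\mathbb E\partial_uF=0,\qquad\mathbb E|\partial_uF|\ge1/K . \tag{12}
$$

The integral in eq. (11) vanishes for $F$ and every $R$. Its integrand is continuous and nonnegative, so $F$ is affine on the line $\mathbb Ru$. Every supporting affine function of $F$ lies below $F$ on this whole line, and must therefore have the same slope along $u$. Thus $\partial_uF$ is constant, which contradicts eq. (12). ∎

*Proof of Theorem 7(b).* Rotate so that $m=re_1$ with $r>0$. Define $\chi$ as before, and let $\sigma^2=\mathbb E\zeta_1^2$. Conditionally on $s$, apply Lemma 13 to $x/s$, with $r/s$ and $T/s$ in place of $r$ and $T$. This gives $\mathbb E[\partial_1U\mid s]\ge0$ and

$$
\mathbb E[\chi\,\partial_1U\mid s]\le T\coth(rT/s^2)\,\mathbb E[\partial_1U\mid s]\le(T+s^2/r)\,\mathbb E[\partial_1U\mid s].
$$

Let $\tilde\chi=\chi\,\mathbf 1\{s\le T\}$. Since $\mathbb E\partial_1U\le\varepsilon$, it follows that $\mathbb E[\tilde\chi\,\partial_1U]\le(T+T^2/r)\varepsilon$.

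We have $|\zeta_1-\tilde\chi|\le|\zeta_1|\,\mathbf 1\{\max(|\zeta_1|,s)>T\}$. Choose $T$, depending only on $K$ and the law of $s$, so that the right side has $L^2$ norm at most $1/(4K)$. Splitting $H_{11}$ as in Theorem 4 and using the Cauchy–Schwarz inequality, we find

$$
1=H_{11}\le(T+T^2/r)\varepsilon+\sigma\varepsilon+\tfrac14 .
$$

If $\varepsilon\le1/(4T+4\sigma)$, this gives $r\le2T^2\varepsilon$. ∎

## C EXTREMAL TARGETS

*Proof of Theorem 8.* For large $n$, let $t=n^{1/3}$. Set $r=n^{-1}\operatorname{artanh}\theta$ if $\theta<1$, and $r=2t/3$ if $\theta=1$. Let $q=\mathcal N(r,1)$, and define

$$
G(x)=(|x|-r-n)_+,\qquad g_a(y)=(|y|-t)_+-a\max(-t,\min(y,t)).
$$

We take $p\propto e^{-V}$, where

$$
V(x)=A\,G(x)+g_a(x-s),\qquad s\in[-1,1].
$$

This function is convex when $A\ge0$ and $|a|\le1$. We choose $A$ and $a$ to make $q$ optimal, and then choose $s$ to give $p$ mean zero.

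*Optimality of $q$.* Let $J=\mathbb E[\zeta G']=\varphi(n)+\varphi(n+2r)$. For either choice of $r$,

$$
\omega:=\frac{\mathbb EG'}{J}=\frac{\int_0^{2r}e^{-ny-y^2/2}\,dy}{1+e^{-2rn-2r^2}}=(1+o(1))\,\frac\theta n .
$$

Let $\eta$ stand for any quantity that is continuous in $s$ and uniformly $O(e^{-c't^2})$ for some $c'>0$. The event $|x|\ge t-1$ has $q$-probability $\eta$, and outside it $g_a(x-s)=-a(x-s)$. The conditions $\mathbb EV'=0$ and $\mathbb E[\zeta V']=1$ therefore form a linear system in $(AJ,a)$:

$$
\omega\,AJ-(1+\eta)a=\eta,\qquad AJ+\eta a=1+\eta .
$$

Its solution is continuous in $s$, with $AJ=1+\eta$ and $a=\omega+\eta$.

In particular, $V$ is convex and not affine. The objective $\mathbb EV(\nu+\sigma\zeta)-\log\sigma$ is then strictly convex in $(\nu,\sigma)$, so the stationary point $q$ is its unique minimizer.

*Moments of $p$.* Under $p$, the variable $y=x-s$ has density proportional to $e^{-(|y|-t)_+}f(y)$. Here $0\le f\le e^{at}$ everywhere, and $f=1+O(at)$ for $|y|\le n-1$. Hence, uniformly in $s$,

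$$
\mathbb E_px=s+O(at^2)=s+O(n^{-1/3}),\qquad\mathrm{Var}_p(x)=(1+o(1))\,t^2/3 .
$$

The mean is continuous in $s$, so it vanishes for some $s=O(n^{-1/3})$. Fix this value.

*Asymmetry.* Since $G$ is even, $|D(x)|=|V(-x)-V(x)|\le2|s|+2at\to0$. Moreover, $D(x)=2ax$ for $|x|<t-1$. Therefore $\varepsilon=a+\eta=(1+o(1))\theta/n$.

*Misspecification.* We have $\log A=n^2/2+O(1)$ and $\log\mathrm{sd}_q(G)=-n^2/4+O(\log n)$. The function $g_a$ is 1-Lipschitz, so it changes $\mathrm{sd}_q(V)$ by at most one. Thus $\log K=n^2/4+O(\log n)$, and $T=(1+o(1))n$.

It follows that $\varepsilon T\to\theta$. If $\theta<1$, then $rT\to\operatorname{artanh}\theta$. If $\theta=1$, then $r=2t/3\to\infty$ and $r/\mathrm{sd}_p(x)\to2/\sqrt3$. ∎
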